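\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\Span}[1]{\mathrm{span}\{#1\}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Lie}{\mathrm{L}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eop}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Block Triangular Normal Form for All $x$-Flat Control-Affine Two-Input Systems at Generic Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, locally around generic points, every control-affine two-input system with an $x$-flat output is static feedback equivalent to a block triangular form which has this output as its top variables. This removes the integrability hypothesis from a theorem of Gst\"ottner, Kolar and Sch\"oberl. The form is built from single equations and from chains of pairs of equations with prescribed couplings. Together with one rank condition for each chain of at least two pairs, it characterizes $x$-flat outputs. We solve this condition for chains of two pairs, which makes the form fully explicit up to state dimension eight. We also determine exactly how often both inputs must be prolonged to reach the known triangular form with a given $x$-flat output. For differential difference $d\geq1$, the known bound $d$ improves to the sharp bound $\lfloor(d-1)/2\rfloor$.
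\end{abstract}

\section{Introduction}
Differential flatness, a notion due to Fliess, L\'evine, Martin and Rouchon \cite{FLMR}, is a standard tool for trajectory planning and tracking. A system is flat if its state and input can be recovered from finitely many time derivatives of an output which has as many components as the input. Tractable tests are available for special classes, such as driftless two-input systems \cite{MR} and systems which can be linearized by a small dynamic extension \cite{NR17,GKS23}. Much of what is known about the structure of flat systems is expressed through triangular normal forms, see \cite{SPR,LNR,GKS22,NR19}.

Our subject is the class of systems
\begin{equation}\label{eq:sys}
 \dot x=f_0(x)+g_1(x)u^1+g_2(x)u^2,\qquad \dim(x)=n,
\end{equation}
with an $x$-flat output $\varphi=(\varphi^1(x),\varphi^2(x))$. Gst\"ottner, Kolar and Sch\"oberl \cite{GKS24} attached a sequence of codistributions to $\varphi$. They proved that a static feedback brings the system into a general triangular form (GTF) with top variables $\varphi$ exactly when all these codistributions are completely integrable. This condition can fail. Among the normal forms in dimension five of Nicolau, Gst\"ottner and Respondek \cite{NGR} there is one which violates it. Hartl, Gst\"ottner and Sch\"oberl \cite[Thm.~2]{HGS25} later showed that the GTF is always reached after prolonging each input at most $d$ times, where $d$ is the differential difference of $\varphi$, see also \cite{Hartl}. An analogue of the integrability criterion for three inputs is given in \cite{HGS26}. In higher dimensions, these results do not describe the system itself when integrability fails.

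In this paper we give such a description in every dimension, locally around generic points. We prove that the nonintegrable codistributions occur in separate runs of odd length $2m-1$. Each run corresponds to a chain of $m$ pairs of state equations, whose couplings have a form fixed by $m$. The result is a normal form under static feedback for every system \eqref{eq:sys} with an $x$-flat output. The GTF is the case without such chains, and the exceptional form of \cite{NGR} is a single chain with $m=1$. Chains of every length occur, and in general they cannot be avoided by choosing another $x$-flat output. A chain with $m\geq2$ is subject to a rank condition, which we solve explicitly for $m=2$ but not for $m\geq3$. As in \cite{GKS24}, the transformation is constructed from a given flat output.

Section~\ref{sec:notation} fixes the notation and recalls the facts we need. The normal form is presented in Section~\ref{sec:form}. Section~\ref{sec:prol} uses it to count the prolongations required for the GTF. A family of examples follows in Section~\ref{sec:example}, and the proofs are collected in Section~\ref{sec:proofs}.

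\section{Notation and Flatness}\label{sec:notation}
All objects are smooth, and $g_1,g_2$ are linearly independent. As in \cite{GKS24}, all statements are local and refer to generic points. That is, they hold near each point of an open dense subset of the domain considered, in the space of $x$, $u$ and sufficiently many derivatives of $u$. In particular, all ranks are locally constant. Static feedback equivalence means equivalence under a state transformation and an invertible static feedback.

We write $\psi_{[j]}$ for the $j$-th time derivative of $\psi$, and $\psi_{[0,j]}=(\psi,\ldots,\psi_{[j]})$, which is empty for $j<0$. The Lie derivative along a vector field $f$ is $\Lie_f$. The derived flag of a distribution $G$ is $G^{(0)}=G$, $G^{(j+1)}=G^{(j)}+[G^{(j)},G^{(j)}]$. Its characteristic distribution $\mathcal C(G)$ consists of the vector fields $c\in G$ with $[c,G]\subset G$.

\begin{definition}
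A pair $\varphi=(\varphi^1(x),\varphi^2(x))$ is an \emph{$x$-flat output} of \eqref{eq:sys} if, locally, $x$ and $u$ are smooth functions of $\varphi$ and finitely many of its time derivatives.
\end{definition}

We use the following known facts, see \cite[Secs.~II and III]{GKS24}. The differentials of the time derivatives of a flat output are linearly independent. Let $k_1,k_2$ be the relative degrees of the components of an $x$-flat output. Its differential difference is $d=n-k_1-k_2\geq0$. Introduce $v=\varphi^1_{[k_1]}$ as a new input by an affine feedback, and call the other input $w$, so that
\begin{equation}\label{eq:vw}
 \dot x=f(x)+g(x)v+h(x)w.
\end{equation}
Then $\varphi^2_{[k_2-1+l]}$ is a function of $(x,v_{[0,l-1]})$ for $0\leq l\leq d$, whereas $\varphi^2_{[k_2+d]}$ is a function of $(x,v_{[0,d]},w)$ which does depend on $w$.

We abbreviate $\partial_j=\partial_{v_{[j]}}$ and write $\D_x$ for the differential with all $v_{[j]}$ held fixed. On a one-form in $\Span{\D x}$, the operator $\partial_j$ acts on the coefficients.

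\section{Block Triangular Normal Form}\label{sec:form}
An $x$-flat output determines the codistributions
\begin{equation}\label{eq:Q}
 Q_l=\Span{\D\varphi^1_{[0,k_1-1]},\ \D_x\varphi^2_{[0,k_2-1+l]}},\qquad l=-1,0,\ldots,d,
\end{equation}
of rank $k_1+k_2+l$. For $l\geq0$ we have $Q_l=P_l\cap\Span{\D x}$, where
\[
 P_l=\Span{\D\varphi^1_{[0,k_1-1+l]},\ \D\varphi^2_{[0,k_2-1+l]}}.
\]
Thus $Q_0,\ldots,Q_d$ is the feedback invariant sequence introduced in \cite{GKS24}.

The \emph{order} $o_l$ of $Q_l$ is the least integer $o\geq0$ such that $Q_l$ has a basis with coefficients depending only on $(x,v_{[0,o-1]})$. By passing to a basis in reduced echelon form, one sees that it is also the least $o$ with $\partial_jQ_l\subset Q_l$ for all $j\geq o$. By Lemma~\ref{lem:int} below, $Q_l$ is completely integrable exactly when $o_l=0$.

The normal form is assembled from blocks. Put
\[
 \xi=(1,v)\T,\qquad \nu=(-v,1)\T.
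\]
A \emph{block of depth $m\geq0$} has $2m+1$ states, namely a scalar $s$ followed by pairs $\zeta_k=(p_k,q_k)\T$, $k=1,\ldots,m$. We denote by $\bar z$ all states preceding the block, and by $s^+$ the first state after it. A block of depth zero is an equation
\begin{equation}\label{eq:block0}
 \dot s=a(\bar z,s,s^+)+b(\bar z,s,s^+)v,\qquad(\partial_{s^+}a,\partial_{s^+}b)\neq(0,0).
\end{equation}
A block of depth $m\geq1$ reads
\begin{equation}\label{eq:block}
\begin{aligned}
 \dot s&=p_1+q_1v,\\
 \dot\zeta_k&=\big(m\,\lambda_k\zeta_{k+1}\T-k\,\zeta_{k+1}\lambda_k\T+A_k\big)\xi,\qquad k=1,\ldots,m-1,\\
 \dot\zeta_m&=s^+\nu+A_m\xi.
\end{aligned}
\end{equation}
Here the nonzero column vectors $\lambda_k\in\mathbb R^2$ and the $2\times2$ matrices $A_k$ are functions of $(\bar z,s,\zeta_1,\ldots,\zeta_k)$, and $A_m$ is symmetric. A block is called \emph{admissible} if $m\leq1$, or if $m\geq 2$ and
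\begin{equation}\label{eq:rank}
 \operatorname{rank}\frac{\partial(s_{[2]},\ldots,s_{[m+1]})}{\partial(\zeta_2,\ldots,\zeta_m)}=m-1.
\end{equation}
This condition does not involve the equations which follow the block.

\begin{definition}
A system is in \emph{block triangular form of type $(m_1,\ldots,m_N)$} if it reads
\begin{equation}\label{eq:form}
\begin{aligned}
 &\dot z^1=z^2,\quad\ldots,\quad\dot z^{k_1-1}=z^{k_1},\quad\dot z^{k_1}=v,\\
 &\dot z^{k_1+1}=z^{k_1+2},\quad\ldots,\quad\dot z^{k_1+k_2-1}=z^{k_1+k_2},\\
 &\text{consecutive admissible blocks of depths $m_1,\ldots,m_N$ for $z^{k_1+k_2},\ldots,z^{n-1}$},\\
 &\dot z^n=w.
\end{aligned}
\end{equation}
If $m_1=0$, we require $b\neq0$ in the first block. The case $N=0$ is allowed.
\end{definition}

Counting states gives $d=\sum_{i=1}^N(2m_i+1)$.

\begin{theorem}\label{thm:main}
Let $\varphi=(\varphi^1(x),\varphi^2(x))$. Locally around generic points, the system \eqref{eq:sys} is static feedback equivalent to a block triangular form \eqref{eq:form} with $\varphi=(z^1,z^{k_1+1})$ if and only if $\varphi$ is an $x$-flat output.

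In that case the sequence $o_1,\ldots,o_d$ is obtained by writing, block after block, a single $0$ for a block of depth zero and the string
\begin{equation}\label{eq:pattern}
 1,\,2,\,\ldots,\,m-1,\,m,\,m-1,\,\ldots,\,1,\,0,\,0
\end{equation}
of length $2m+1$ for a block of depth $m\geq1$. In particular, the type is uniquely determined by $\varphi$, and it can be read off from which of the $Q_l$ are completely integrable.
\end{theorem}

The proof is given in Section~\ref{sec:proofs}. For depth two, condition \eqref{eq:rank} can be solved. Put
\[
 \alpha_k=\xi\T A_k\xi,\qquad \Lambda=\xi\T\lambda_1,\qquad e=p_2+q_2v,\qquad \delta_k=\partial_{q_k}-v\,\partial_{p_k}.
\]
The symmetric matrix $A_2$ corresponds one-to-one to the polynomial $\alpha_2$, which has degree at most two in $v$. For a polynomial $\Pi$ in $v$, let $\Pi^\sharp=q_2\Pi(0)-p_2\,(\Pi(v)-\Pi(0))/v$.

\begin{proposition}\label{prop:two}
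A block of depth two is admissible if and only if
\begin{equation}\label{eq:two}
 \alpha_2=(\delta_1\alpha_1)^\sharp+e\,(\delta_1\Lambda)^\sharp+\gamma_1+\gamma_2v+\gamma_3e+\gamma_4v^2+\gamma_5ve+\gamma_6e^2
\end{equation}
for some functions $\gamma_1,\ldots,\gamma_6$ of $(\bar z,s,\zeta_1)$. These functions, as well as $\lambda_1\neq0$ and $A_1$, can be chosen freely.
\end{proposition}

Theorem~\ref{thm:main} relates to earlier normal forms as follows.
\begin{itemize}
\item The type $(0,\ldots,0)$ is the GTF, which includes the Brunovsk\'y, chained and extended chained forms. By \eqref{eq:pattern}, this type occurs exactly when all $Q_l$ are completely integrable. This is \cite[Thm.~2]{GKS24}.
\item For $n=5$ we have $d\leq3$, so the only further type is $(1)$. Up to a shift of $s^+$, this is the exceptional form of \cite{NGR} which is discussed in \cite[Sec.~III]{GKS24}.
\item For $d\leq6$, and hence whenever $n\leq8$, all depths are at most two. Theorem~\ref{thm:main} and Proposition~\ref{prop:two} then give a complete list of normal forms at generic points. Their functional parameters are subject only to the stated nonvanishing conditions.
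\end{itemize}

\section{Counting Input Prolongations}\label{sec:prol}
The $\tau$-fold prolongation of both inputs of \eqref{eq:sys} is the control-affine system with state $(x,u_{[0,\tau-1]})$ and input $u_{[\tau]}$. It has $\varphi$ as an $x$-flat output. The idea of restoring integrability in this way is due to \cite{HGS25}, where at most $d$ prolongations are shown to suffice. The type gives the exact number.

\begin{corollary}\label{cor:prol}
Let $\varphi$ be an $x$-flat output of \eqref{eq:sys} of type $(m_1,\ldots,m_N)$, with $d\geq1$. Locally around generic points, the $\tau$-fold prolongation of both inputs is static feedback equivalent to the GTF with top variables $\varphi$ if and only if $\tau\geq\max_i m_i$. Moreover,
\[
 \max_i m_i\leq\Big\lfloor\frac{d-1}{2}\Big\rfloor\leq\Big\lfloor\frac{n-3}{2}\Big\rfloor,
\]
and for every $d\geq1$ there is a system with an $x$-flat output for which both inequalities are equalities.
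\end{corollary}

For instance, one prolongation always suffices for $n\leq6$, and two suffice for $n\leq8$.

\section{Example}\label{sec:example}
Let $m\geq1$ and choose $\lambda_k=(0,1)\T$ and $A_k=0$ in \eqref{eq:block}. With the abbreviation $p_{m+1}=s^+/m$, we obtain the system
\begin{equation}\label{eq:ex}
\begin{aligned}
 \dot y&=v, & \dot p_k&=-k\,p_{k+1}v,\\
 \dot s&=p_1+q_1v,\qquad & \dot q_k&=m\,p_{k+1}+(m-k)\,q_{k+1}v,\qquad k=1,\ldots,m,\\
 \dot s^+&=w
\end{aligned}
\end{equation}
with $2m+3$ states. The term with $q_{m+1}$ has coefficient zero.

To verify \eqref{eq:rank}, let primes and superscripts $(j)$ denote derivatives with respect to $v^{-1}\D/\D t$. Then $p_{k+1}=(-1)^kp_1^{(k)}/k!$. Put $\hat q_0=s$, $\hat q_k=\frac{(m-1)!}{(m-k)!}q_k$ for $1\leq k\leq m$, and $\hat q_{m+1}=0$. The equations become
\[
 \hat q_k'=\hat q_{k+1}+(-1)^k\binom mk\frac{p_1^{(k)}}{v},\qquad k=0,\ldots,m.
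\]
The Leibniz rule and the binomial theorem give
\[
 s^{(m+1)}=\sum_{k=0}^m(-1)^k\binom mk\Big(\frac{p_1^{(k)}}{v}\Big)^{(m-k)}=p_1\Big(\frac1v\Big)^{(m)}.
\]
The left side is a linear combination of $s_{[1]},\ldots,s_{[m+1]}$. Its coefficients depend only on $v$ and its derivatives, and the last one is $v^{-m-1}$. Neither $s_{[1]}$ nor the right side depends on $\zeta_2,\ldots,\zeta_m$. Hence the last row of the Jacobian in \eqref{eq:rank} is a combination of the other rows. Those are independent by Lemma~\ref{lem:block} below, so the block is admissible.

Thus $(y,s)$ is an $x$-flat output of type $(m)$. Concatenating these blocks and the blocks $\dot s=s^+v$ shows that \emph{every type occurs}. The example also shows that no depth can be omitted from Theorem~\ref{thm:main}, even if the $x$-flat output may be changed.

\begin{proposition}\label{prop:ex}
At generic points, every $x$-flat output of \eqref{eq:ex} has type $(m)$.
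\end{proposition}

\section{Proofs}\label{sec:proofs}
\subsection{Preliminaries}
For a system \eqref{eq:vw}, let $F=f+vg+\sum_{j\geq0}v_{[j+1]}\partial_j$. Consider one-forms in $\Span{\D x}$ whose coefficients depend on $x$ and finitely many $v_{[j]}$, and define
\[
 \nabla\theta=\Lie_f\theta+v\,\Lie_g\theta+\sum_{j\geq0}v_{[j+1]}\partial_j\theta.
\]
The two Lie derivatives treat the $v_{[j]}$ as parameters. For a function $\psi$ we have
\begin{equation}\label{eq:rules}
 \nabla\D_x\psi=\D_x\Lie_F\psi,\qquad
 \nabla(\psi\theta)=(\Lie_F\psi)\theta+\psi\nabla\theta,\qquad
 \partial_j\nabla=\nabla\partial_j+\partial_{j-1}\quad(j\geq1).
\end{equation}
For an $x$-flat output, the facts of Section~\ref{sec:notation} give
\begin{equation}\label{eq:Qn}
 Q_l=Q_{-1}+\Span{\nabla^i\D\varphi^2_{[k_2-1]}:\ 0\leq i\leq l},\qquad \nabla Q_{-1}\subset Q_0.
\end{equation}
Hence $\nabla Q_{l-1}\subset Q_l$ and $Q_{l+1}=Q_l+\nabla Q_l$ for $l\geq0$. It follows that
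\begin{equation}\label{eq:shift}
 Q_l=Q_{l-1}+\Span{\theta}\quad\Longrightarrow\quad Q_{l+i}=Q_l+\Span{\nabla\theta,\ldots,\nabla^i\theta},
\end{equation}
as long as the indices do not exceed $d$. The time derivatives of the functions generating $Q_{d-1}$ do not contain $w$, so $Q_{d-1}$ annihilates $h$. By comparing ranks,
\begin{equation}\label{eq:last}
 Q_{d-1}=\Span{h}^\perp,\qquad o_{d-1}=0.
\end{equation}

\begin{lemma}\label{lem:int}
For an $x$-flat output and $\tau\geq0$, the codistribution $Q_l+\Span{\D v_{[0,\tau-1]}}$ is completely integrable if and only if $o_l\leq\tau$.
\end{lemma}

\textit{Proof.} A completely integrable codistribution is invariant under every vector field which it annihilates. Here this applies to $\partial_j$ for $j\geq\tau$. Since $\partial_j$ also preserves $\Span{\D x}$, we get $\partial_jQ_l\subset Q_l$.

Conversely, let $o_l\leq\tau$. Then $Q_l$ is unchanged if the $v_{[j]}$ with $j\geq\tau$ are frozen at constant values in the functions appearing in \eqref{eq:Q}. The sum is spanned by $\D v_{[0,\tau-1]}$ and the differentials of the frozen functions. \eop

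\begin{lemma}\label{lem:pencil}
For an $x$-flat output and $0\leq l\leq d-1$,
\[
 \max(o_{l-1},o_{l+1})\leq o_l+1,\qquad\min(o_{l-1},o_{l+1})\leq o_l.
\]
In particular, $o_l\leq d-1-l$.
\end{lemma}

\textit{Proof.} The operator $\nabla$ induces a pointwise linear map $S:Q_l\to\Span{\D x}/Q_l$. It has rank one, kernel $Q_{l-1}$ and image $Q_{l+1}/Q_l$. Let $o=o_l$ and $t=v_{[o]}$. Choose bases of $Q_l$ and of a complement which depend only on $(x,v_{[0,o-1]})$. By the definition of $\nabla$, the matrix of $S$ is $S(t)=S^0+tS^1$, where $S^0,S^1$ depend only on $(x,v_{[0,o-1]})$. This proves the first inequality.

For the second we use the classical dichotomy for pencils of rank one. Take two nearby values $t_1\neq t_2$ and write $S(t_i)=b_ic_i\T$. The mean of these two matrices has rank one, so $b_1,b_2$ are proportional or $c_1,c_2$ are proportional. Every $S(t)$ is a linear combination of $S(t_1)$ and $S(t_2)$. Hence the image or the kernel of $S(t)$ is independent of $t$. Near a generic point, one of these alternatives holds throughout.

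The last claim follows from the first inequality and \eqref{eq:last}. \eop

Given a function $s(x)$, we use the notation
\[
 \theta_i=\nabla^i\D s,\qquad\beta_i=\nabla^{i-1}\D(\Lie_gs),\qquad i\geq1.
\]
By induction, $\Lie_F^is$ is the sum of $v_{[i-1]}\Lie_gs$ and a function of $(x,v_{[0,i-2]})$. Therefore
\begin{equation}\label{eq:top}
 \partial_{i-1}\theta_i=\beta_1,\qquad\partial_j\theta_i=0\quad(j\geq i).
\end{equation}

\begin{lemma}\label{lem:block}
Consider a block \eqref{eq:block}, not necessarily admissible, such that $\dot{\bar z}$ depends only on $(\bar z,s,v)$. Let $V_k=\Span{\D\bar z,\D s,\D\zeta_1,\ldots,\D\zeta_k}$. Then $\theta_k,\beta_k$ form a basis of $V_k/V_{k-1}$ for $1\leq k\leq m$, and $V_m+\nabla V_m=V_m+\Span{\D s^+}$. The first $m-1$ rows of the Jacobian in \eqref{eq:rank} are independent, and the block is admissible if and only if
\begin{equation}\label{eq:close}
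 \theta_{m+1}\in V_0+\Span{\theta_1,\ldots,\theta_m,\beta_1}.
\end{equation}
\end{lemma}

\textit{Proof.} We have $\theta_1=\xi\T\D\zeta_1$, $\beta_1=\D q_1$ and $\nabla V_0\subset V_1$. For $1\leq k<m$,
\[
 \nabla\D\zeta_k\equiv M_k\,\D\zeta_{k+1}\mod V_k,\qquad M_k=m\lambda_k\xi\T-k(\xi\T\lambda_k)I.
\]
The determinant $-k(m-k)(\xi\T\lambda_k)^2$ of $M_k$ is nonzero at generic points. This gives the first claim by induction. Since $\xi\T M_k=(m-k)(\xi\T\lambda_k)\xi\T$, the form $\theta_k$ is a multiple of $\xi\T\D\zeta_k$ modulo $V_{k-1}$.

Next, $\nabla\D\zeta_m\equiv\nu\,\D s^+$ modulo $V_m$. This gives the second claim and, because $\xi\T\nu=0$, also $\theta_{m+1}\in V_m$. The rows of the Jacobian therefore represent $\theta_2,\ldots,\theta_{m+1}$ in $V_m/V_1$. The remaining claims follow. \eop

\subsection{Proof of Theorem~\ref{thm:main}}
\textit{Necessity.} Let the system be in the form \eqref{eq:form}. We show that $\varphi=(z^1,z^{k_1+1})$, whose relative degrees are $k_1,k_2$, is flat and has the stated orders. Define $Q_{-1}$ by \eqref{eq:Q} and the other $Q_l$ by \eqref{eq:Qn}, so that \eqref{eq:shift} holds.

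Suppose that a block begins with $s$, and that for some $r$
\begin{equation}\label{eq:start}
 Q_{r-1}=\Span{\D\bar z},\qquad Q_r=\Span{\D\bar z,\D s}.
\end{equation}
This holds for $s=z^{k_1+k_2}$ with $r=0$. We claim that it then holds for $s^+$ and the states preceding it, with $r+2m+1$ in place of $r$. For $m=0$ this is immediate from \eqref{eq:block0}.

For $m\geq1$, \eqref{eq:shift} gives $Q_{r+m}=V_0+\Span{\theta_1,\ldots,\theta_m}$. By Lemma~\ref{lem:block}, $\beta_1\notin Q_{r+m}$ and $\theta_{m+1}\equiv\kappa\beta_1$ modulo $Q_{r+m}$ for some function $\kappa$. By \eqref{eq:top}, $\partial_m$ preserves $Q_{r+m}$, and applying it to this congruence gives $\partial_m\kappa=1$. Thus $\kappa\neq0$ at generic points, and $Q_{r+m+1}=Q_{r+m}+\Span{\beta_1}$. Now \eqref{eq:shift} and Lemma~\ref{lem:block} yield $Q_{r+2m}=V_m$ and $Q_{r+2m+1}=V_m+\Span{\D s^+}$, which is the claim.

After the last block we have $Q_{d-1}=\Span{\D z^1,\ldots,\D z^{n-1}}$ and $Q_d=\Span{\D z}$. By the first equality, $\Lie_F^j\varphi^2$ is independent of $z^n$ for $j\leq k_2+d-2$. Hence $\varphi^2_{[j]}=\Lie_F^j\varphi^2$ for $j\leq k_2+d-1$. By the second equality and the implicit function theorem, $z$ is a function of these derivatives, of $\varphi^1_{[0,k_1-1]}$, and of the $v_{[j]}=\varphi^1_{[k_1+j]}$. As $w=\dot z^n$, the output $\varphi$ is flat.

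For each block we have $o_{r+2m}=o_{r+2m+1}=0$. If $m\geq1$, then \eqref{eq:top} and $\beta_1\notin Q_{r+m}$ give $o_{r+i}=i$ for $1\leq i\leq m$. By Lemma~\ref{lem:pencil}, the order drops by at most one in each step. Hence $o_{r+m+i}=m-i$ for $1\leq i\leq m$, which proves \eqref{eq:pattern}.

\medskip
\textit{Sufficiency.} Let $\varphi$ be an $x$-flat output. As in \cite{GKS24}, we take $\varphi^1_{[0,k_1-1]}$ and $\varphi^2_{[0,k_2-1]}$ as the first $k_1+k_2$ coordinates. This produces the first two lines of \eqref{eq:form}, and \eqref{eq:start} holds with $r=0$.

Assume that coordinates $(\bar z,s)$ satisfying \eqref{eq:start} have been constructed for some $r\leq d-1$, and that the equations for $\bar z$ have the required form. We construct the next block. By \eqref{eq:last}, the time derivative of a function of $x$ whose differential lies in $Q_{d-1}$ does not contain $w$. In particular,
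\[
 \dot s=p_1+q_1v,\qquad p_1=\Lie_fs,\quad q_1=\Lie_gs.
\]
Let $m\geq0$ be the least integer with $\beta_1=\D q_1\in Q_{r+m+1}$. It exists because $Q_d=\Span{\D x}$.

If $m=0$, then $Q_{r+1}=Q_r+\Span{\D p_1,\D q_1}$. Choose $s^+(x)$ with $Q_{r+1}=Q_r+\Span{\D s^+}$. Then $p_1,q_1$ are functions of $(\bar z,s,s^+)$, and at least one of them depends on $s^+$. This is a block \eqref{eq:block0}.

Now let $m\geq1$. By \eqref{eq:shift}, $Q_{r+m}=Q_r+\Span{\theta_1,\ldots,\theta_m}$. Since $\beta_1\notin Q_{r+m}$, \eqref{eq:top} gives $o_{r+m}=m$. Lemma~\ref{lem:pencil} then implies
\[
 r+2m\leq d-1.
\]
Applying \eqref{eq:shift} to $\beta_1$, we find
\begin{equation}\label{eq:basis}
 Q_{r+m+k}=Q_r+\Span{\theta_1,\ldots,\theta_m,\beta_1,\ldots,\beta_k},\qquad 0\leq k\leq m.
\end{equation}
By counting ranks, $\theta_1,\ldots,\theta_m,\beta_1,\ldots,\beta_m$ are independent modulo $Q_r$. We regroup them into the codistributions
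\[
 W_k=Q_r+\Span{\theta_1,\ldots,\theta_k,\beta_1,\ldots,\beta_k},\qquad0\leq k\leq m.
\]
These satisfy $\nabla W_{k-1}\subset W_k$ and $W_m=Q_{r+2m}\subset Q_{d-1}$. The main task is to show that they do not depend on $v$ or its derivatives. Put
\[
 c_{j,k}=(-1)^{k-1}\binom{m-1-j}{k-1}.
\]
We prove the following two statements for $k=1,\ldots,m$.

\smallskip
\noindent$(\mathrm A_k)$\quad There is a pair of functions $\zeta_k(x)$ such that $W_k=W_{k-1}\oplus\Span{\D\zeta_k}$, and $\theta_k\equiv\mu_k\,\xi\T\D\zeta_k$ modulo $W_{k-1}$ with a function $\mu_k\neq0$.

\smallskip
\noindent$(\mathrm B_k)$\quad For $0\leq j\leq m-k$, we have $\partial_j\theta_{j+k}\equiv c_{j,k}\beta_k$ modulo $W_{k-1}+\Span{\theta_k}$.

\smallskip
For $k=1$ they hold with $\zeta_1=(p_1,q_1)\T$, by \eqref{eq:top}. Assume that they hold up to some $k<m$. Then $W_0,\ldots,W_k$ are spanned by differentials of functions of $x$, so they are invariant under all $\partial_j$. Steps 1 and 2 below prove $(\mathrm B_{k+1})$. Steps 3 and 4 prove $(\mathrm A_{k+1})$ and give the equation for $\dot\zeta_k$.

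\medskip
\textit{Step 1: a recurrence.} Let $J=m-k$ and
\[
 U_j=W_k+\Span{\theta_{k+1},\ldots,\theta_{k+j}},\qquad0\leq j\leq J.
\]
For $i\leq k+j$, the form $\partial_j\theta_i$ vanishes if $i\leq j$. Otherwise it lies in $W_{i-j}\subset W_k$ by $(\mathrm B_{i-j})$. Hence
\begin{equation}\label{eq:inv}
 \partial_jU_j\subset U_j,\qquad 0\leq j\leq J.
\end{equation}
Put $\eta_j=\partial_j\theta_{j+k+1}$ and $\rho_j=\eta_j-c_{j,k+1}\beta_{k+1}$ for $0\leq j\leq J$. By \eqref{eq:rules} and $(\mathrm B_k)$,
\[
 \eta_j=\eta_{j-1}+\nabla\partial_j\theta_{j+k}\equiv\eta_{j-1}+c_{j,k}\beta_{k+1}\mod U_1,\qquad1\leq j\leq J.
\]
Pascal's rule gives $c_{j,k+1}=c_{j-1,k+1}+c_{j,k}$. Therefore
\begin{equation}\label{eq:rho}
 \rho_0\equiv\rho_1\equiv\cdots\equiv\rho_J\mod U_1.
\end{equation}
Since $c_{J,k+1}=0$, we have $\rho_J=\partial_J\theta_{m+1}$. By \eqref{eq:basis}, $\theta_{m+1}\in Q_{r+m+1}\subset U_J$. So \eqref{eq:inv} and \eqref{eq:rho} show that all $\rho_j$ lie in $U_J$. On the other hand, $\beta_{k+1}\notin U_J$, and $c_{j,k+1}\neq0$ for $j<J$. Consequently,
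\begin{equation}\label{eq:notin}
 \eta_j\notin U_J,\qquad0\leq j<J.
\end{equation}

\textit{Step 2: proof of $(\mathrm B_{k+1})$.} Write $\dot\zeta_k=X\xi$ with the $2\times2$ matrix $X(x)=(\Lie_f\zeta_k,\Lie_g\zeta_k)$. Define the one-forms
\begin{align*}
 T&=\xi\T\D X\,\xi=\D X_{11}+v(\D X_{12}+\D X_{21})+v^2\D X_{22},\\
 B&=\nabla\D q_k=\D X_{21}+v\,\D X_{22},\\
 E&=k\,\partial_0T+(m-k)B.
\end{align*}
Their coefficients depend only on $(x,v)$.

Applying $\nabla$ to the congruence in $(\mathrm A_k)$ gives $\theta_{k+1}\equiv\mu_kT$ modulo $W_k$. Thus $U_1=W_k+\Span{T}$, and $\eta_0\equiv\mu_k\partial_0T$ modulo $U_1$. Applying $\partial_0$ to the same congruence and comparing with $(\mathrm B_k)$ gives $\mu_k\D q_k\equiv c_{0,k}\beta_k$ modulo $W_{k-1}+\Span{\theta_k}$. A further application of $\nabla$ yields
\[
 \mu_kB\equiv c_{0,k}\beta_{k+1}\mod U_1.
\]
In particular, $T,B$ form a basis of $W_{k+1}/W_k$. Since $c_{0,k+1}/c_{0,k}=-(m-k)/k$, we also get $k\rho_0\equiv\mu_kE$ modulo $U_1$. Hence $E\in U_J$.

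Suppose that $E\notin U_1$. Then $E\in U_{j+1}$ and $E\notin U_j$ for some $j$ with $1\leq j<J$, so that $U_{j+1}=U_j+\Span{E}$. As $j\geq1$, we have $\partial_jE=0$. By \eqref{eq:inv}, $U_{j+1}$ is then invariant under $\partial_j$. It therefore contains $\eta_j=\partial_j\theta_{k+j+1}$, which contradicts \eqref{eq:notin}.

Thus $E\in U_1$. By \eqref{eq:rho}, all $\rho_j$ lie in $U_1$, and this proves $(\mathrm B_{k+1})$.

\medskip
\textit{Step 3: the form of $\D X$.} In this step and the next, congruences are modulo $W_k$. If $\D X_{22}\equiv0$, then $T$ is congruent to a form which is affine in $v$. Otherwise we use $E$, which is affine in $v$ with leading coefficient $(m+k)\D X_{22}$. In this case $E\not\equiv0$ at generic points, and $E\in U_1$ shows that $T$ is congruent to a multiple of $E$. In both cases there are a column $\omega=(\omega^1,\omega^2)\T$ of one-forms depending only on $x$ and a function $\Lambda(x,v)\neq0$ with
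\[
 T\equiv(m-k)\Lambda\,\xi\T\omega.
\]
The relation $E\in U_1$ now gives, for some function $\sigma$,
\[
 B\equiv\sigma\,\xi\T\omega-k\Lambda\,\omega^2.
\]
Since $T,B$ form a basis of $W_{k+1}/W_k$, it follows that $W_{k+1}=W_k\oplus\Span{\omega^1,\omega^2}$.

We compare components with respect to $\omega^1,\omega^2$. Those of $T$ show that both $\Lambda$ and $v\Lambda$ are polynomials of degree at most two in $v$. Hence $\Lambda=\xi\T\lambda$ with a nonzero column $\lambda(x)=(\lambda^1,\lambda^2)\T$. Those of $B$ show that both $\sigma$ and $v\sigma-k\Lambda$ are affine in $v$. Hence $\sigma$ depends only on $x$. The coefficient of $v$ in $B$ equals the coefficient of $v^2$ in $T$. This gives $\sigma-k\lambda^2=(m-k)\lambda^2$, that is, $\sigma=m\lambda^2$.

The two entries of $\D X\,\xi$ are therefore
\[
 T-vB\equiv m\lambda^1\,\xi\T\omega-k\Lambda\,\omega^1,\qquad B\equiv m\lambda^2\,\xi\T\omega-k\Lambda\,\omega^2.
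\]
As this holds for all $v$ in an interval, we conclude that
\begin{equation}\label{eq:dX}
 \D X\equiv m\,\lambda\omega\T-k\,\omega\lambda\T.
\end{equation}

\textit{Step 4: integration.} Rescale $\lambda$ and $\omega$ inversely so that one component of $\lambda$ equals $1$, and call the other component $\chi$. Let
\[
 Y=\frac{mX+kX\T}{m^2-k^2}.
\]
Then $X=mY-kY\T$, and \eqref{eq:dX} becomes $\D Y\equiv\lambda\omega\T$. Define $\zeta_{k+1}\T=(p_{k+1},q_{k+1})$ as the row of $Y$ which belongs to the normalized component of $\lambda$. Then $\D\zeta_{k+1}\equiv\omega$. This proves $(\mathrm A_{k+1})$, with $\mu_{k+1}=(m-k)\mu_k\,\xi\T\lambda$.

Now restrict to a level set of $(\bar z,s,\zeta_1,\ldots,\zeta_k)$. There the other row of $Y$ has differential $\chi\,\D\zeta_{k+1}\T$. Hence $\D\chi\wedge\D p_{k+1}=\D\chi\wedge\D q_{k+1}=0$. Since $\D p_{k+1}$ and $\D q_{k+1}$ are independent on the level set, $\D\chi=0$ there. Thus $\lambda$, and then also $Y-\lambda\zeta_{k+1}\T$, are functions of $(\bar z,s,\zeta_1,\ldots,\zeta_k)$. With $\lambda_k=\lambda$ we obtain
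\[
 X=m\,\lambda_k\zeta_{k+1}\T-k\,\zeta_{k+1}\lambda_k\T+A_k(\bar z,s,\zeta_1,\ldots,\zeta_k).
\]
This is the equation for $\dot\zeta_k$ in \eqref{eq:block}, and the induction on $k$ is complete.

\medskip
\textit{Step 5: the last pair.} We now know that $Q_{r+2m}=W_m$ has order zero. Since $o_{r+m}=m$, the first inequality of Lemma~\ref{lem:pencil} forces $o_{r+2m-1}=1$. The second inequality, at $l=r+2m\leq d-1$, then gives $o_{r+2m+1}=0$. By Lemma~\ref{lem:int}, there is a function $s^+(x)$ with $Q_{r+2m+1}=W_m\oplus\Span{\D s^+}$.

Write $\dot\zeta_m=X\xi$. The entries of $\nabla\D\zeta_m=\D X\,\xi$ lie in $Q_{r+2m+1}$, so $X$ is a function of $(\bar z,s,\zeta_1,\ldots,\zeta_m,s^+)$. Since $\nabla W_m\not\subset W_m$, we have $\partial_{s^+}X\neq0$. By $(\mathrm A_m)$,
\[
 \theta_{m+1}\equiv\mu_m\,\big(\xi\T(\partial_{s^+}X)\,\xi\big)\,\D s^+\mod W_m.
\]
But $\theta_{m+1}\in Q_{r+m+1}\subset W_m$. Hence the symmetric part $A_m$ of $X$ is independent of $s^+$, and the skew part must depend on $s^+$. We may therefore take $(X_{21}-X_{12})/2$ as the new coordinate $s^+$. This gives $\dot\zeta_m=s^+\nu+A_m\xi$.

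We have constructed a block \eqref{eq:block}. It satisfies \eqref{eq:close} by \eqref{eq:basis} with $k=1$, so it is admissible by Lemma~\ref{lem:block}. Moreover, \eqref{eq:start} holds again with $r+2m+1$ in place of $r$.

We repeat the construction until $r=d$. The last coordinate $z^n$ satisfies $\Lie_hz^n\neq0$ by \eqref{eq:last}. Introducing $\dot z^n$ as the new input $w$ leaves all other equations unchanged and yields \eqref{eq:form}. If $m_1=0$, then $b\neq0$ in the first block, because $\varphi^2$ has relative degree $k_2$. \eop

\subsection{Proof of Proposition~\ref{prop:two}}
For $m=2$, differentiating \eqref{eq:block} gives
\begin{align*}
 s_{[2]}&=v_{[1]}q_1+\Lambda e+\alpha_1,\\
 s_{[3]}&=v_{[2]}q_1+v_{[1]}\dot q_1+e\,\Lie_F\Lambda+\Lambda\,(v_{[1]}q_2+\alpha_2)+\Lie_F\alpha_1.
\end{align*}
The kernel of $\partial_{\zeta_2}s_{[2]}=\Lambda\xi\T$ is spanned by $\nu$. So \eqref{eq:rank} is equivalent to $\delta_2s_{[3]}=0$. We have $\delta_2e=0$ and $\delta_2\dot\zeta_1=-\Lambda\nu$. Hence $\delta_2\Lie_F\psi=-\Lambda\,\delta_1\psi$ for every function $\psi(\bar z,s,\zeta_1,v)$, and
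\[
 \delta_2s_{[3]}=\Lambda\,(\delta_2\alpha_2-\delta_1\alpha_1-e\,\delta_1\Lambda).
\]
The block is thus admissible exactly when $\delta_2\alpha_2=\delta_1\alpha_1+e\,\delta_1\Lambda$.

If $\Pi$ is independent of $\zeta_2$, then $\delta_2\Pi^\sharp=\Pi$. The degrees of $\delta_1\alpha_1$ and $\delta_1\Lambda$ in $v$ are at most three and two. So the first two terms of \eqref{eq:two} form a particular solution of degree at most two.

It remains to solve $\delta_2\Pi=0$ for $\Pi=\sum_{i=0}^j\Pi_iv^i$, with $(\bar z,s,\zeta_1)$ as parameters. The equation means
\[
 \partial_{q_2}\Pi_0=0,\qquad\partial_{q_2}\Pi_{i+1}=\partial_{p_2}\Pi_i\quad(0\leq i<j),\qquad\partial_{p_2}\Pi_j=0.
\]
Hence $\partial_{p_2}^{j+1}\Pi_0=\partial_{q_2}^j\partial_{p_2}\Pi_j=0$, so $\Pi_0=\Pi_0(p_2)$ is a polynomial of degree at most $j$. The difference $\Pi-\Pi_0(e)$ is $v$ times a solution of degree at most $j-1$. By induction, the solutions are exactly the polynomials of total degree at most $j$ in $(v,e)$. The case $j=2$ gives \eqref{eq:two}. \eop

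\subsection{Proof of Corollary~\ref{cor:prol}}
The prolongations of \eqref{eq:sys} and \eqref{eq:vw} are static feedback equivalent, so we use the state $(x,v_{[0,\tau-1]},w_{[0,\tau-1]})$. The relative degrees become $k_1+\tau$ and $k_2+\tau$, and $d$ is unchanged. The sequence of codistributions of the prolonged system is obtained by intersecting $P_\tau,\ldots,P_{\tau+d}$ with the span of the new state differentials. By the facts of Section~\ref{sec:notation}, the intersection belonging to $P_j$ is
\[
 Q_j+\Span{\D v_{[0,\tau-1]}}\quad\text{for }j\leq d,\qquad
 \Span{\D x,\D v_{[0,\tau-1]},\D w_{[0,j-d-1]}}\quad\text{for }j>d.
\]
By Lemma~\ref{lem:int}, all of these are completely integrable exactly when $o_j\leq\tau$ for $\tau\leq j\leq d$. For $j<\tau$, the inequality $o_j\leq j<\tau$ is automatic. So the condition is $\max_jo_j\leq\tau$, and $\max_jo_j=\max_im_i$ by \eqref{eq:pattern}. The first claim now follows from Theorem~\ref{thm:main}, applied to the prolonged system.

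The bounds follow from $2m_i+1\leq d\leq n-2$. For equality, take $k_1=k_2=1$ and $m=\lfloor(d-1)/2\rfloor$, with the type $(m)$ for odd $d$ and the type $(m,0)$ for even $d$. These types occur by Section~\ref{sec:example}. \eop

\subsection{Proof of Proposition~\ref{prop:ex}}
Let $f,g,h$ be the vector fields of \eqref{eq:ex}, and let $G=\Span{g,h}$. Take any $x$-flat output, and mark the objects of its form \eqref{eq:form} by a tilde.

In \eqref{eq:ex} we have $[h,f]=\partial_{q_m}$ and $[h,g]=-\partial_{p_m}$. The bracket $[f,g]$ has $y$-component zero and $s$-component $(m+1)p_2$. So the feedback invariant distribution $G^{(1)}+[f,G]$ has rank five at generic points. If the tilde form has no block, or ends with a block of depth zero, then $[\tilde h,\tilde f]$ and $[\tilde h,\tilde g]$ are collinear, and this rank is at most four. Hence the last block has a depth $\tilde m\geq1$. By counting states, $\tilde m\leq m$, and if equality holds, then there is no other block.

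Suppose that $\tilde m<m$, so that $m\geq2$. We have $G^{(1)}=\Span{g,h,\partial_{p_m}}$ and $[\partial_{p_m},g]=-(m-1)\partial_{p_{m-1}}$. This gives $\mathcal C(G^{(1)})=\Span{h}$. In the tilde coordinates, $G^{(1)}=\Span{\tilde g,\tilde h,\partial_{\tilde p_{\tilde m}}}$ and $\tilde h\in\mathcal C(G^{(1)})$. Thus $h$ and $\tilde h$ are collinear, and the distribution $H=G^{(1)}+\Span{[h,f]}$ has the two descriptions
\[
 H=\Span{g,h,\partial_{p_m},\partial_{q_m}}=\Span{\tilde g,\tilde h,\partial_{\tilde p_{\tilde m}},\partial_{\tilde q_{\tilde m}}}.
\]
In \eqref{eq:ex}, $[\partial_{p_{k+1}},g]=-k\,\partial_{p_k}$ and $[\partial_{q_{k+1}},g]=(m-k)\partial_{q_k}$ for $1\leq k<m$. So $H^{(j)}$ has rank $2j+4$ for $j\leq m-1$. In particular, $H^{(\tilde m)}$ has rank $2\tilde m+4$.

By the triangular structure of \eqref{eq:block}, however, $H^{(\tilde m)}$ is contained in the span of $\tilde g$, $\tilde h$ and the $2\tilde m+1$ coordinate vector fields of the last block. Its rank is then at most $2\tilde m+3$, a contradiction. Hence $\tilde m=m$. \eop

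\end{document}
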